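# It's a Race, but the Loser Can Take All: How Gradient Flow Can Reverse the Ranking of Aligned ReLU Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single hidden layer ReLU network trained from small weights, neurons form aligned groups whose members compete for norm. Pinson (2026) describes this as a race whose early leaders stay ahead. We ask whether the leaders can be overtaken. We study gradient flow on the cross-entropy loss, with Gaussian initialization, a trained output bias and no hidden biases. The data are a balanced finite dataset with distinct class means, padded with a growing number of noise coordinates over which the loss is averaged.

When the neurons enter stable cells, we compute each neuron's share of its group at the first drop of the loss. It is proportional to an explicit power of one number read off at initialization. For one-dimensional signals satisfying explicit conditions, we follow training to convergence. The shares survive if the group keeps its sign. If the sign has to change and a turning condition holds, they are inverted, up to a correction that vanishes at large width. On an open set of eight-point datasets, this happens to the very group that causes the first drop. In wide networks, with high probability, its ranking is exactly reversed, and nearly all of its final norm goes to a bounded number of neurons: those that were last.

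## 1 Introduction

Magnitude pruning finds small trainable subnetworks, called lottery tickets [1], and it can often do so early in training [2]. Pinson [3] proposes a dynamical explanation. Neurons first align to the target vectors of stable cells. Those that arrive sooner grow more, reduce the loss, and so inhibit the others. Pinson observes that the early differences in norm within a group largely remain at the end of training, and conjectures that their size and this inhibition are the reason.

The theory in [3] stops when the loss begins to fall. It leaves open whether a neuron that has won the race within its group can still lose it. We show that it can, and that the whole field can finish in the opposite order.

**Contributions.** In the high-dimensional model of Section 2:

- we compute the standings at the first drop of the loss, for every dataset on which the two limiting trajectories end in stable cells (Theorem 3.3);
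- for regular datasets on a line, we prove that these standings are final when no group has to change sign, and that a group which changes sign under a turning condition has its shares inverted, up to a controlled factor (Theorem 3.5);
- we give an open set of such datasets on which, at large width, no neuron dominates its group early on, while a bounded number of the early losers dominate it at the end (Corollary 4.1 and Proposition 5.1).

**Related Work.** Alignment to finitely many directions was described in [4]. The closest result on shares is that of Tsikouras et al. [5]. For a linear teacher, they show that shares are approximately proportional to the square of an initial growing mode, and remain nearly fixed during fitting. They treat finite samples and SGD, which we do not. A related reduction to two neurons, for symmetric separable data, is in [6]. Theorem 3.3 gives the square for symmetric data and identifies the exponent that replaces it otherwise.

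For activations of high information exponent, initial overlaps decide which neuron learns each feature [7]. An advantage created by unbalancing the layers can persist through convergence [8]. In all of these results the early advantage is kept. We know of no earlier proof that training reverses it.

We borrow three ideas. The conserved imbalance and its hyperbolic coordinates come from [9, 10]. Escape from a saddle along one time-shifted trajectory is used in [11]. That a learned coefficient can return to zero is known for diagonal linear networks [12], where there is no group of neurons to rank.

## 2 Preliminaries and Notation

**Data.** Fix finitely many samples $(z,y)\in(\mathbb R^k\setminus\{0\})\times\{\pm1\}$. The input is $x=(z,\eta)$, where the noise $\eta$ is independent of the sample and uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$. We write $\langle\cdot\rangle$ for the average over samples and noise, and $\|h\|=\langle h^2\rangle^{1/2}$. Throughout,
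$$\langle y\rangle=0,\qquad \bar\gamma:=\tfrac12\langle yz\rangle\ne0,\qquad \mu:=|\bar\gamma|.$$
The letter $\zeta$ denotes an independent standard normal variable, also averaged by $\langle\cdot\rangle$, with density $\phi$ and distribution function $\Phi$.

**Single Hidden Layer ReLU Networks.** Under a two-class softmax only the difference of the logits matters. We write it as $\sqrt2 f$, where
$$f(x)=b+\sum_{j=1}^m a_j(w_j\cdot x)_+,\qquad w_j=(u_j,v_j)\in\mathbb R^k\times\mathbb R^D.$$
After rescaling time, the loss is $L=\langle\ell(yf)\rangle$ with $\ell(t)=\sqrt2\log(1+e^{-\sqrt2t})$. The residual is $R=y-T(f)$, where $T(t)=\tanh(t/\sqrt2)$. Put
$$\theta_j=(a_j,w_j),\qquad \hat w_j=w_j/|w_j|,\qquad r_j=|v_j|,\qquad M=\sum_j|\theta_j|^2.$$
As in [3], we rank neurons by the norm product $A_j=|a_j||w_j|$. The *share* of $j$ in a group $J$ is $A_j/\sum_{i\in J}A_i$.

**Initialization.** Initially $b=0$ and all weights are independent $N(0,\sigma^2)$. We fix the dataset and $m$, and let $D\to\infty$ with $\sigma D\to0$. Put $\epsilon=\sigma\sqrt D$. We use the same standard normal variables for every $D$, adding coordinates as $D$ grows. All limits hold almost surely under this coupling. In particular $v_i(0)\cdot v_j(0)/\epsilon^2\to\mathbf 1_{i=j}$.

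The *ticket* of neuron $j$ is
$$\xi_j=\frac{a_j(0)+u_j(0)\cdot\bar\gamma/\mu}{\sqrt2\,\sigma}.$$
Tickets are independent standard normal variables. They define two groups $J_\pm=\{j:\pm\xi_j>0\}$. We assume that both are nonempty, which has probability $1-2^{1-m}$.

**Cells and target vectors.** A cell $\mathcal C\subset\mathbb R^k$ is a connected component of the complement of the hyperplanes $u\cdot z=0$. Its gate is $\mathbf 1_{\mathcal C}=\mathbf 1\{u\cdot z>0\}$, for any $u\in\mathcal C$. Its target is $\gamma_{\mathcal C}=\langle y\mathbf 1_{\mathcal C}z\rangle$. Following [3], the cell is *stable* for the sign $\pm$ if $\pm\gamma_{\mathcal C}\in\mathcal C$.

## 3 Mathematical Theory

### 3.1 Equations of Gradient Descent

Let $B[\gamma](a,w)=(\gamma\cdot w,\,a\gamma)$. This is a symmetric linear map of norm $|\gamma|$. Gradient flow reads
$$\dot b=\langle R\rangle,\qquad \dot\theta_j=B[\gamma_t(w_j)]\,\theta_j,\qquad \gamma_t(w)=\langle R\,\mathbf 1\{w\cdot x>0\}\,x\rangle.\tag{1}$$
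Our results hold for every solution. Zero preactivations have probability zero along the trajectories considered, so the convention at the kink plays no role.

The quantity $\epsilon_j^2=|w_j|^2-a_j^2$ is conserved, and $\epsilon_j/\epsilon\to1$. Define the *position* $s_j$ by $a_j=\epsilon_j\sinh s_j$ and $|w_j|=\epsilon_j\cosh s_j$. Then
$$A_j=\tfrac12\epsilon_j^2\,|\sinh 2s_j|,\qquad \dot s_j=\langle R\,(\hat w_j\cdot x)_+\rangle.\tag{2}$$

Aligned neurons thus run at the same speed and keep their gaps. Their norms, however, measure distance from the starting line $s=0$. If the whole group runs back across that line, the neuron that went furthest out returns last. The difficulty is that near $s=0$ the neurons are no longer aligned, so their gaps can change there.

### 3.2 Phase 1: Mutual Alignment

When $R=y$ and $D\to\infty$, the variables $(a,u,r)$ of one neuron follow gradient ascent on
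$$a\,\langle y\,(u\cdot z+r\zeta)_+\rangle .$$
We call this the *free flow*. It is smooth for $r>0$. Since the classes are balanced, $X_0=(0,0,1)$ is a rest point. Its Jacobian $B[(\bar\gamma,0)]$ has one positive eigenvalue, $\mu$, with eigenvector $e_*=(1,\bar\gamma/\mu,0)/\sqrt2$.

**Lemma 3.1 (Two tracks).** For each $\xi\neq0$ there is a unique free solution with $\Gamma_\xi(t)=X_0+\xi e^{\mu t}e_*+O(e^{2\mu t})$ as $t\to-\infty$. Writing $\Gamma_\pm=\Gamma_{\pm1}$, we have
$$\Gamma_\xi(t)=\Gamma_{\operatorname{sign}\xi}\big(t+\mu^{-1}\log|\xi|\big).$$

**Proof:** Existence follows from the unstable manifold theorem. Two such solutions differ by $O(e^{2\mu t'})$ at time $t'$, and the field has Lipschitz constant $\mu+O(e^{\mu t})$ between them. By Gronwall's inequality their difference at time $t$ is $O(e^{2\mu t'}e^{\mu(t-t')})$. Let $t'\to-\infty$. The last claim follows from uniqueness. ∎

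**Definition 3.2.** The track $\Gamma_\pm$ *ends in a stable cell* $\mathcal C_\pm$ if $\mathcal C_\pm$ is stable for the sign $\pm$, the track keeps $r>0$, and its direction converges to
$$\omega_\pm=\pm(1,\gamma_{\mathcal C_\pm}/\lambda_\pm,0)/\sqrt2,\qquad\text{where }\lambda_\pm=|\gamma_{\mathcal C_\pm}|.$$

### 3.3 Phase 2: Unlocking

Define
$$p_\pm=\frac{2\lambda_\pm}{\mu},\qquad \pi_j=\frac{|\xi_j|^{p_\pm}}{\sum_{i\in J_\pm}|\xi_i|^{p_\pm}}\quad(j\in J_\pm).$$

**Theorem 3.3 (Standings at the first drop).** Suppose both tracks end in stable cells. Fix a sufficiently small $\delta>0$, and let $t_*$ be the first time at which $M=\delta$. As $D\to\infty$:

1. the loss at time $t_*$ has dropped by at least a constant multiple of $\delta$;
2. at that time, $|\hat w_i-\hat w_j|\to0$ within each group, and the share of neuron $j$ tends to $\pi_j$;
3. if $\lambda_+\ne\lambda_-$, the norms at $t_*$ in the group with the smaller $\lambda_\pm$ tend to zero.

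**Proof outline:** Neuron $j$ follows its track with a head start of $\mu^{-1}\log|\xi_j|$. In the stable cell its norm product grows at rate $2\lambda_\pm$. From then on the whole group obeys the same linear equation, up to an integrable error. Details are in Appendix A.

For example, suppose the dataset is invariant under $(z,y)\mapsto(-z,-y)$ and no sample is orthogonal to $\bar\gamma$. Then $\Gamma_\pm=X_0\pm e^{\mu t}e_*$ and every target equals $\bar\gamma$, so the theorem applies with $p_\pm=2$.

### 3.4 Phase 3: Racing, and Racing Back

Now let $k=1$. The two cells give the features $z_\pm=(\pm z)_+$. For $P=(b,\alpha,\beta)$ put
$$f_P=b+\alpha z_++\beta z_-,\qquad \mathcal L(P)=\langle\ell(yf_P)\rangle .$$
Let $P_*=(b_*,\alpha_*,\beta_*)$ minimize $\mathcal L$. Let $P_+$ minimize it subject to $\beta=0$, and $P_-$ subject to $\alpha=0$. Call the three minima $L_*,L_+,L_-$. With $R_0=y$ and $R_1=y-T(f_{P_+})$, define
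$$g_i(\tau)=\big\langle R_i\,(\tau z+\sqrt{1-\tau^2}\,\zeta)_+\big\rangle,\qquad \tau\in[-1,1].$$

**Definition 3.4.** A dataset on a line is *regular* if

- (R1) $g_0'>0$ on $(-1,1)$;
- (R2) no $P\ne0$ has $yf_P\ge0$ on every sample;
- (R3) $L_*<L_+<L_-$.

It satisfies the *turning condition* if, for some $\tau_0\in(-1,0)$, we have $g_1>0$ on $[-1,\tau_0]$ and $g_1(\tau_0)>g_1(-1)$.

Condition (R2) makes $\mathcal L$ coercive with positive definite Hessian, so the minimizers exist and are unique. Condition (R3) only excludes ties, because $(z,y)\mapsto(-z,-y)$ exchanges $L_+$ and $L_-$.

With the residual frozen at $R_i$ and $D=\infty$, the position and the cosine $\tau=u/|w|$ of a neuron obey
$$\dot s=g_i(\tau),\qquad \dot\tau=\tanh(s)\,(1-\tau^2)\,g_i'(\tau).\tag{3}$$
Since $g_0(0)=0$, condition (R1) gives $s\to\pm\infty$ and $\tau\to\pm1$ along $\Gamma_\pm$. Both tracks therefore end in stable cells, with
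$$\lambda_\pm=\pm\langle yz_\pm\rangle>0,\qquad p_\pm=\frac{4\lambda_\pm}{\lambda_++\lambda_-}.$$

The group $J_-$ thus starts by giving $z_-$ a negative coefficient. The best fit may need a positive one. Put $\kappa=g_1(-1)=-\partial_\beta\mathcal L(P_+)$. Convexity gives $L_*\ge L_+-\kappa\beta_*$, so $\kappa$ and $\beta_*$ have the same nonzero sign. In particular, the turning condition implies $\beta_*>0$.

**Theorem 3.5 (Final standings).** Consider a regular dataset on a line for which either $\beta_*<0$ or the turning condition holds. For all large $D$, the parameters converge as $t\to\infty$ and the limiting network computes $f_{P_*}$. As $D\to\infty$, the final directions in $J_\pm$ approach $(\pm1,0)$, and the final shares in $J_+$ tend to $\pi_j$. Moreover:

(a) If $\beta_*<0$, the final shares in $J_-$ also tend to $\pi_j$.

(b) Under the turning condition, for all $i,j\in J_-$,
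$$\limsup_{D\to\infty}\left|\log\frac{A_i(\infty)}{A_j(\infty)}+\log\frac{\pi_i}{\pi_j}\right|\le C_0\,|\pi_i-\pi_j|,$$
where $C_0$ depends only on the dataset. If $\lambda_-<\lambda_+$, one can take $C_0=0$, so the final shares are asymptotically proportional to $|\xi_j|^{-p_-}$.

**Proof outline:** In case (b) the network reaches a plateau at $P_+$, on which $J_-$ runs backwards at speed $\kappa$. The turning condition carries each neuron across $s=0$. The distance it gains or loses there depends only on the length of its noise weights. High dimension makes these lengths equal within the group, apart from a correction of order $\pi_j$ if the group has already taken part in fitting. Details are in Appendix B.

## 4 Relationship to Effective Capacity

A Gaussian variable has all positive moments, but its negative moments of order one and above are infinite. Reversal can therefore also change how many neurons matter.

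**Corollary 4.1 (The losers take all).** Consider a regular dataset on a line with the turning condition and $p_->1$. For every $\varepsilon>0$ there is an integer $K_\varepsilon$, independent of the width, with the following property. For every sufficiently large $m$, with probability at least $1-\varepsilon$, for all large $D$:

1. at time $t_*$, no neuron of $J_-$ has a share above $\varepsilon$;
2. the final ranking of $J_-$ is the exact reverse of its ranking at $t_*$;
3. the $K_\varepsilon$ neurons of $J_-$ that were last at $t_*$ have a total final share of at least $1-\varepsilon$.

**Proof:** Write $p=p_-$, $n=|J_-|$ and $\pi_{\max}=\max_{J_-}\pi_j$. The variables $|\xi_j|^p$ are i.i.d. and integrable, so $\pi_{\max}\to0$ as $m\to\infty$. This gives the first claim. Since $|\pi_i-\pi_j|\le\pi_{\max}|\log(\pi_i/\pi_j)|$, Theorem 3.5(b) gives the second once $C_0\pi_{\max}<1$.

The final shares equal $|\xi_j|^{-p}/\sum_{J_-}|\xi_i|^{-p}$ up to factors $e^{\pm C_0\pi_{\max}+o(1)}$. Let $F$ be the distribution function of $|\zeta|$, and let $\chi_1<\chi_2<\cdots$ be the points of a unit Poisson process. The increasingly ordered $|\xi_j|$ have the law of $(F^{-1}(\chi_i/\chi_{n+1}))_{i\le n}$. The ratio $F^{-1}(x)/x$ is at least $\sqrt{\pi/2}$ and tends to this value at $0$. Also $\sum_i\chi_i^{-p}<\infty$ almost surely. By dominated convergence, the share of the neuron that was $i$-th from last converges in law, jointly in $i$, to
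$$\chi_i^{-p}\Big/\sum_l\chi_l^{-p}.$$
These limits sum to one, which gives the third claim. ∎

The limit is the Poisson–Dirichlet law with parameters $(1/p,0)$ [13].

**Note 1: Lottery Tickets.** Under Corollary 4.1, keep the largest neurons of $J_-$, at most half of them. The sets selected at $t_*$ and at convergence are disjoint. This does not imply that the subnetwork selected early trains badly.

**Note 2: Predictions at Initialization.** The ranking within a group at $t_*$ can be computed from the initial weights and the two class means. The target of the stable cell affects the shares only through the exponent. Under Corollary 4.1 the same score, read backwards, gives the final ranking of $J_-$.

## 5 An Eight-Point Example

Consider the following balanced dataset.

| Signal $z$ | $-\frac32-\nu$ | $-1$ | $-\frac12$ | $z_0$ |
|---|---|---|---|---|
| Labels | $+,-$ | $-$ | $+,-$ | $+,+,-$ |

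**Proposition 5.1.** For $z_0$ close to $1$ and small $\nu>0$, this dataset is regular, satisfies the turning condition, and has $p_->1$. These properties persist under small independent perturbations of all eight signals.

**Proof:** We have $\lambda_+=z_0/8$ and $\lambda_-=1/8$, so $p_-=4/(1+z_0)>1$.

At $z_0=1$ we have $g_0(\tau)=\tau/8$. In general, with $\bar\tau=\sqrt{1-\tau^2}$,
$$g_0'(\tau)=\big\langle y\,[\,z\,\Phi(\tau z/\bar\tau)-(\tau/\bar\tau)\,\phi(\tau z/\bar\tau)\,]\big\rangle .$$
The bracket extends continuously to $\tau\in[-1,1]$, $z\ne0$. Hence (R1) holds on all nearby datasets.

If $yf_P\ge0$ on every sample, then $f_P$ vanishes at the three signals that carry both labels, so $P=0$. This is (R2), which is an open condition by compactness of the unit sphere.

The minimizer $P_+$ satisfies $T(b)=-1/5$ and $T(b+\alpha z_0)=1/3$. Therefore
$$g_1(\tau)=\tfrac1{20}\big[\psi(\tfrac12)-2\psi(1)+\psi(\tfrac32+\nu)\big],\qquad \psi(d)=\big\langle(-\tau d+\bar\tau\zeta)_+\big\rangle .$$
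For $\tau\in[-1,0)$, the function $\psi$ is convex and strictly increasing on $d>0$, so $g_1(\tau)>0$. At $\tau=-1/2$ it is strictly convex, so $g_1(-1/2)$ stays bounded away from zero as $\nu\to0$. Since $g_1(-1)=\nu/20$, the turning condition holds for small $\nu$.

At $\nu=0$ we have $\kappa=0$. Then $P_+$ is the unique global minimizer and has $\alpha>0$, so $L_+<L_-$. This persists for small $\nu>0$, where $\kappa>0$ also gives $L_*<L_+$. Finally, the minimizers and $g_1$ depend continuously on the signals, so all these strict inequalities survive perturbation. ∎

For $z_0<1$, the group $J_-$ is the faster one and causes the first drop of the loss on its own. At large width, the neurons that contribute most to that drop finish last in the group. For $z_0>1$, the ranking of $J_-$ is exactly reversed at every width.

## 6 Limitations and Conclusion

We use gradient flow, omit hidden biases, average exactly over the noise, and let the dimension grow before the width. The result on final standings needs a one-dimensional signal, and it does not cover datasets with $\beta_*>0$ that fail the turning condition. We make no claim about how often reversal occurs on natural data.

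Within this model, alignment preserves the gaps between neurons, but racing alone does not protect the ranking of their norms. A feature's initial correlation with the labels can have the opposite sign to its coefficient in the best fit. Training can then give that feature to the neurons that early pruning would remove first.

## Appendix A. Alignment and Unlocking

We prove Theorem 3.3. Positive constants $c,C$ may depend on the dataset, on $m$ and on the variables $(a_j(0),u_j(0))/\sigma$, but not on $D$. Write $\hat r=r/|w|$ and $\Lambda=\log(1/\epsilon)$. Note that $\epsilon^2=o(1/D)$, so $\log D\le2\Lambda$ for large $D$.

### A.1 Two estimates

The coordinate $\eta_1$ is symmetric, has a uniformly bounded density for $D\ge3$, and has fourth moment at most $3$. The functions $\langle\mathbf 1\{\eta_1>t\}\rangle$ and $\langle\eta_1\mathbf 1\{\eta_1>t\}\rangle$ converge uniformly to their Gaussian counterparts. Since $\langle\eta\eta^\top\rangle=I$, we have $|\langle hx\rangle|\le C\|h\|$ for every scalar function $h$.

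The function $T$ is odd, increasing and $1$-Lipschitz, and $\dot b=-T(b)+O(M)$. Hence
$$\|R-y\|\le\|f\|\le|b|+CM,\qquad |b(t)|\le C\int_0^tM.\tag{4}$$

Suppose $u\in\mathcal C$ and $|u\cdot z|\ge c|w|$ for every sample. By Markov's inequality, the gate of $w$ differs from $\mathbf 1_{\mathcal C}$ with probability $O(\hat r^4)$. Put $\gamma_t^{\mathcal C}=\langle R\mathbf 1_{\mathcal C}x\rangle$. As $|R|\le2$,
$$\gamma_t(w)=\gamma_t^{\mathcal C}+O(\hat r^2),\qquad |\langle R\mathbf 1_{\mathcal C}\eta\rangle|\le\|f(z,\eta)-f(z,0)\|\le\sum_i|a_i|r_i.\tag{5}$$
The second bound holds because every function of the sample alone is uncorrelated with $\eta$.

### A.2 Leaving the start

Put $X_j=(a_j,u_j,r_j)/r_j(0)$, $Y_j=X_j-X_0$ and $t_0=(\log D)/(2\mu)$. Then $\sqrt D\,Y_j(0)$ converges, and its component along $e_*$ tends to $\xi_j$.

While all $X_i$ are bounded and $t=O(\log D)$, (4) gives $\|R-y\|=O(\log D/D)$. Symmetry and the density bound give, uniformly in $D$ and for $r$ near $1$,
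$$\langle y(u\cdot z+r\eta_1)_+\rangle=\bar\gamma\cdot u+O(|u|^2).$$
The gradient of the left side in $(u,r)$ is $(\bar\gamma,0)+O(|u|)$. Thus, with $B_0=B[(\bar\gamma,0)]$,
$$\dot Y_j=B_0Y_j+O(|Y_j|^2+\log D/D).$$

Fix $K>2\max_j\lim\sqrt D|Y_j(0)|$. While all $|Y_j|\le Ke^{\mu(t-t_0)}\le\frac12$, variation of constants gives
$$Y_j(t)=e^{B_0t}Y_j(0)+O(K^2e^{2\mu(t-t_0)})+o(e^{\mu(t-t_0)}).$$
For a large constant $S_0$, this improves the assumed bound on $[0,t_0-S_0]$, so the formula holds on that whole interval.

The curves $X_j(t_0+\cdot)$ are equi-Lipschitz there. Every subsequential limit is a free solution with the expansion in Lemma 3.1, and so equals $\Gamma_{\xi_j}$. By continuous dependence, $X_j(t_0+S)\to\Gamma_{\xi_j}(S)$ for every fixed $S$. By rotation invariance, only the error $R-y$ turns $v_j$, so its direction changes by $o(1)$ up to that time.

### A.3 Growth in the stable cell

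Along a track, $\frac d{dt}\log|\Gamma_\pm|\to\lambda_\pm$. The Gaussian version of (5) gives $|\frac d{dt}\log r|=O(\hat r)\to0$. Hence $\hat r$ decays exponentially, and $r$ converges to a limit $r_\pm^\infty\in(0,\infty)$.

Put $t_1=t_0+S$. Write $o_S(1)$ for a quantity that vanishes when first $D\to\infty$ and then $S\to\infty$. At time $t_1$, for $i,j\in J_\pm$, the following hold up to $o_S(1)$:
$$\frac{\theta_j}{|\theta_j|}=\omega_\pm,\qquad \frac\epsilon{|\theta_j|}=0,\qquad \frac{|\theta_i|}{|\theta_j|}=\Big|\frac{\xi_i}{\xi_j}\Big|^{\lambda_\pm/\mu},\qquad \frac{v_i\cdot v_j}{\epsilon^2}=(r_\pm^\infty)^2\mathbf 1_{i=j}.\tag{6}$$

Define $Z_j(t)=e^{-\lambda_\pm(t-t_1)}\theta_j(t)/|\theta_j(t_1)|$. Consider the maximal interval starting at $t_1$ on which
$$M\le\delta,\qquad r_j\le2\epsilon\max_\pm r_\pm^\infty,\qquad |Z_j-\omega_\pm|\le\rho\quad\text{for all }j.$$
Here $\rho$ is small enough for (5) to apply. On this interval each $|\theta_j|$ is comparable to a growing exponential. Its length is therefore $O(\Lambda)$, and $\int_{t_1}^tM\le CM(t)$. With (4) and (6), we obtain
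$$\int\|R-y\|\,dt\le C\delta+o(1),\qquad \int\frac\epsilon{|\theta_j|}\,dt=o_S(1).$$

By (5),
$$\dot Z_j=\big(B[\gamma_t^{\mathcal C_\pm}]-\lambda_\pm\big)Z_j+O(\hat r_j^2).$$
The symmetric matrix in this equation is common to the group. Its largest eigenvalue, and the norm of its value at $\omega_\pm$, are at most $C\|R-y\|$. Gronwall's inequality and the second part of (5) give
$$|Z_j-\omega_\pm|\le C\delta+o_S(1),\qquad |Z_i-Z_j|=o_S(1),\qquad |r_j(t)-r_j(t_1)|\le\epsilon\,(C\delta+o_S(1)).$$
For small $\delta$ and large $S$, the interval can therefore end only at $t_*$. Since $t_*$ does not depend on $S$, the middle estimate and (6) prove claim 2.

Also $t_*-t_1=\Lambda/\max_\pm\lambda_\pm+O(1)$. Thus $\pm s_j(t_*)\ge c\Lambda$ on $J_\pm$, and a strictly slower group has $|\theta_j|\le\epsilon^c$ up to $t_*$. This proves claim 3.

Finally, $L=\ell(0)-\langle yf\rangle+O(\|f\|^2)$. At $t_*$ we have $\langle yf\rangle\ge c\delta$ and $\|f\|\le C\delta+o(1)$, while initially $\|f\|=o(1)$. This proves claim 1. ∎

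## Appendix B. Racing to the End of Training

We prove Theorem 3.5. Put $\kappa'=-\partial_\alpha\mathcal L(P_-)$. Convexity gives, for every $P$,
$$\mathcal L(P)\ge L_+-\kappa\beta,\qquad \mathcal L(P)\ge L_--\kappa'\alpha.\tag{7}$$
Since $\nabla\mathcal L(0)=(0,-\lambda_+,\lambda_-)$, we have $L_-<\mathcal L(0)$, $\alpha(P_+)>0$ and $\beta(P_-)<0$. Taking $P=P_+$ in (7) shows that $\kappa'>0$.

Along the flow define
$$\alpha=\sum_{J_+}a_j|u_j|,\qquad \beta=\sum_{J_-}a_j|u_j|,\qquad V_\pm=\sum_{J_\pm}a_jv_j,\qquad \kappa_\pm(t)=\langle Rz_\pm\rangle,$$
and $P=(b,\alpha,\beta)$. Let $t_3$ be the first time at which $L\le(L_++L_*)/2$. For small $\delta$ it is later than $t_*$.

In B.1–B.4 we work on the maximal initial part of $[t_1,t_3]$ on which
$$\pm u_j>0,\qquad r_j\le K\epsilon,\qquad |s_i-s_j|\le K\quad(i,j\in J_\pm),\qquad t\le\Lambda^2.\tag{H}$$
Here $K$ is a large constant, so (H) holds up to $t_*$ by Appendix A. Implied constants may depend on $K$. At the end of B.4 we check that (H) cannot fail before $t_3$.

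### B.1 Reduced equations

Under (H), $|a_j|=|u_j|+O(\epsilon)$. Within a group, either all $a_j$ have the same sign or all $|\theta_j|$ are $O(\epsilon)$. Moreover $\|f-f_P\|\le\sum_j|a_j|r_j$. Since $L$ decreases and $\mathcal L(P)\ge c|P|$ by (R2), all parameters are bounded. Consequently
$$\|f-f_P\|=O(\epsilon),\qquad (\dot b,\kappa_+,\kappa_-)=-\nabla\mathcal L(P)+O(\epsilon).$$
As $\hat r_j=O(e^{-|s_j|})$, equation (2) gives
$$\dot s_j=\kappa_\pm(t)+O(e^{-|s_j|}).\tag{8}$$

For $k=1$, the gate of neuron $j$ differs from that of its cell with probability $O(\hat r_j^4)$, whatever the value of $\hat r_j$. On that event $|w_j\cdot x|\le|v_j\cdot\eta|$. By Hölder's inequality, replacing the gate by that of the cell changes $f$ by $O(|a_j|r_j\hat r_j)=O(\epsilon^2)$ in $L^2$. Thus on $\{\pm z>0\}$ we have $f=f_P+V_\pm\cdot\eta+O(\epsilon^2)$ in $L^2$. Expanding $T$ and using (5) gives
$$\dot v_j=-H_\pm a_jV_\pm+O(\epsilon^2+\epsilon e^{-|s_j|}),\qquad H_\pm=\langle T'(f_P)\mathbf 1\{\pm z>0\}\rangle>0.\tag{9}$$

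### B.2 The order of the plateaus

We have
$$-\dot L\ge\dot b^2+\sum_j\dot a_j^2=(\partial_b\mathcal L)^2+|\alpha|(\partial_\alpha\mathcal L)^2+|\beta|(\partial_\beta\mathcal L)^2+O(\epsilon).$$
The main term vanishes only at $0,P_-,P_+,P_*$. For any fixed radius, $P$ therefore spends a bounded total time outside the balls around these four points.

Fix a small radius. Since the loss decreases, $P$ visits neither the ball at $0$ nor that at $P_*$ during $[t_*,t_3]$. Let $t_2$ be its first visit to the ball at $P_+$, or $t_3$ if there is none. After $t_2$ it cannot visit the ball at $P_-$. Apart from a set of times of bounded length, we thus have:

- on $[t_*,t_2]$: $\kappa_+\ge\kappa'/2$ and $|\beta|\ge c$;
- on $[t_2,t_3]$: $\kappa_-/\kappa\ge1/2$ and $\alpha\ge c$.

At all times $|\dot s_j|\le C$ and $|s_j|\le\Lambda+O(1)$. When a group's coefficient is bounded away from zero, its members have $|s_j|=\Lambda+O(1)$. Together with (8), these facts give $t_2=O(\Lambda)$ and a constant $c_1\in(0,\frac12)$ such that
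$$s_j\ge2c_1\Lambda\ \text{ on }[t_*,t_3]\quad(j\in J_+),\qquad s_j\le-2c_1\Lambda\ \text{ on }[t_*,t_2]\quad(j\in J_-).$$
If $\kappa<0$, the same argument extends the second bound to $t_3$ and gives $t_3=O(\Lambda)$.

Suppose $\kappa>0$. Say that $J_-$ is *near the start* when one of its members has $|s_j|\le c_1\Lambda$. At any such time $t\in[t_2,t_3]$ we have $\beta=o(1)$ and $t-t_2\ge c\Lambda$. By then $P$ has visited every fixed ball around $P_+$, so $\mathcal L(P(t))\le L_++o(1)$. Uniqueness of the constrained minimizer gives $P(t)=P_++o(1)$. Hence
$$\|R-R_1\|=o(1)\quad\text{uniformly while $J_-$ is near the start.}\tag{10}$$
Let $t'$ be the first such time after $t_2$.

### B.3 Gaps and noise weights away from the start

Consider $J_+$ on $[t_1,t_3]$. Consider $J_-$ on the same interval if $\kappa<0$, and up to $t'$ if $\kappa>0$. In each case A.3 and B.2 give $\int e^{-|s_j|}dt=o_S(1)$. By (8), the gaps $s_i-s_j$ change by $o_S(1)$.

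Let $\mathbf a$ be the group's vector of outgoing weights and $\hat{\mathbf a}=\mathbf a/|\mathbf a|$. Since $\frac d{dt}\log|a_j|=\coth(s_j)\dot s_j$, the total variation of $\hat{\mathbf a}$ is $o_S(1)$. By (6), $\hat{\mathbf a}_j^2=\pi_j+o_S(1)$.

Let $\mathbf v$ be the matrix with rows $v_j$. Up to an error of integral $\epsilon\,o_S(1)$, equation (9) reads
$$\dot{\mathbf v}=-H_\pm|\mathbf a|^2\,\hat{\mathbf a}\hat{\mathbf a}^\top\mathbf v .$$
Put $E(t)=\exp(-\int_{t_1}^tH_\pm|\mathbf a|^2)$. The matrix $(I-(1-E)\hat{\mathbf a}\hat{\mathbf a}^\top)\mathbf v(t_1)$ solves the same equation up to $O(\epsilon|\dot{\hat{\mathbf a}}|)$. The equation is nonexpansive, so this matrix differs from $\mathbf v$ by $\epsilon\,o_S(1)$. Taking row norms and using (6),
$$r_j/\epsilon=r_\pm^\infty\sqrt{1-(1-E^2)\pi_j}+o_S(1).\tag{11}$$

Suppose $\kappa>0$ and $\lambda_-<\lambda_+$. Then $J_-$ has norms at most $\epsilon^c$ up to $t_*$, so $P$ cannot reach the ball at $P_-$ in bounded time. Hence $t_2-t_*=O(1)$. By B.2 these norms stay $O(\epsilon^c)$ up to $t'$, and so $E(t')\to1$.

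### B.4 The turn

Assume the turning condition, and put $x_0=\sqrt{1-\tau_0^2}<1$. On $[0,x_0]$ define
$$\mathsf g(x)=g_1(-\sqrt{1-x^2}),\qquad \mathsf h(x)=\big\langle R_1\,\phi(z\sqrt{1-x^2}/x)\big\rangle .$$
Both functions are smooth. We have $\mathsf g>0$ and $\mathsf g(0)=\kappa$, and $\mathsf h$ vanishes to infinite order at $0$.

With the residual frozen at $R_1$ and $D=\infty$, the normalized noise length $\mathsf r=r_j/\epsilon_j$ obeys
$$\dot s=\mathsf g\Big(\frac{\mathsf r}{\cosh s}\Big),\qquad \frac{d\mathsf r}{ds}=\sinh(s)\,\frac{\mathsf h}{\mathsf g}\Big(\frac{\mathsf r}{\cosh s}\Big).\tag{12}$$
By (3), $\mathsf g(\mathsf r/\cosh s)$ is nonincreasing while $s\le0$. Since $\mathsf g(x_0)>\mathsf g(0)$, a solution starting with $\mathsf r/\cosh s$ small cannot reach $x_0$ before $s=0$. The second equation is odd in $s$, so the solution continues as an even function of $s$.

For bounded $\mathsf r$, the right side of that equation and its derivative in $\mathsf r$ are $O(e^{-|s|})$. By contraction near $s=-\infty$ and Gronwall's inequality, each $q\in[0,r_-^\infty]$ is the limit at $-\infty$ of exactly one solution $\mathsf r_q$. These solutions are bounded and Lipschitz in $q$, uniformly in $s$. The distance gained over a runner of constant speed $\kappa$ is
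$$\Psi(q)=\int_{-\infty}^{\infty}\Big(1-\frac{\kappa}{\mathsf g(\mathsf r_q(s)/\cosh s)}\Big)\,ds .$$
The integrand and its Lipschitz constant in $q$ are $O(e^{-|s|})$. So $\Psi$ is Lipschitz, with a constant that depends only on the dataset.

We now compare the true neuron $j\in J_-$ with (12). Let $q_j=r_-^\infty\sqrt{1-(1-E(t')^2)\pi_j}$, and fix a large $Q$.

While the group is near the start and $|s_j|\ge Q$, equations (8) and (10) give $\dot s_j\ge\kappa/2$. The first term of (9) is then $O(\epsilon^{1+c})$. On these stretches, both $r_j/\epsilon$ and $s_j-\int\kappa_-dt$ change by $O(e^{-Q})+o(1)$.

By (11), the neuron therefore reaches $s_j=-Q$ with normalized noise length $\mathsf r_{q_j}(-Q)+O(e^{-Q})+o_S(1)$. On $|s_j|\le Q$ it satisfies (12) up to $o(1)$, almost everywhere, by (10) and A.1. The Lipschitz constant of (12) is integrable in $s$, so the neuron follows $\mathsf r_{q_j}$ with the same order of error. It reaches $s_j=Q$ in bounded time. Altogether, during the passage,
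$$s_j-\int\kappa_-\,dt\quad\text{changes by}\quad\Psi(q_j)+O(e^{-Q})+o_S(1).\tag{13}$$

The group cannot return, because $\dot s_j>0$ at $s_j=c_1\Lambda$. After the passage its gaps change by $o(1)$, by (8), and the Frobenius norm of $\mathbf v$ grows by at most $o(\epsilon)$, by (9). Its positions increase at rate at least $\kappa/3$ outside a set of times of bounded length, so $t_3=O(\Lambda)$. By (7), $\beta(t_3)\ge c$, so the passage does take place before $t_3$.

For either sign of $\kappa$, we have now bounded $r_j/\epsilon$ and the gaps by constants independent of $K$, plus errors that are small for large $Q$, $S$ and $D$. Also $t=O(\Lambda)$, and $\hat r_j$ stays away from $1$, so $u_j$ keeps its sign. For $K$ large enough, (H) therefore holds up to $t_3$.

At $t_3$, every group that has not turned has shares $\pi_j+o(1)$. For a group that has turned, (2) shows that $\log(A_i/A_j)$ equals $-2(s_i-s_j)+o(1)$ at $t_*$, and $2(s_i-s_j)+o(1)$ at $t_3$. By (13),
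$$\log\frac{A_i(t_3)}{A_j(t_3)}=-\log\frac{\pi_i}{\pi_j}+2\big(\Psi(q_i)-\Psi(q_j)\big)+O(e^{-Q})+o_S(1).$$
For $i\ne j$ we have $\min(\pi_i,\pi_j)\le\frac12$, so $|q_i-q_j|\le\sqrt2\,r_-^\infty|\pi_i-\pi_j|$. If $\lambda_-<\lambda_+$, then $q_i-q_j\to0$ by B.3. Letting $D$, then $S$ and $Q$, tend to infinity gives the bound in (b) at time $t_3$.

### B.5 Convergence

At $t_3$, (7) and (H) give $|u_j|\ge c$ for every $j$. Continue for as long as all $|u_j|\ge c'$ and $r_j\le2\sqrt mK\epsilon$, where $c'$ is a small constant. Since $\epsilon\sqrt D\to0$, every gate is now exactly that of its cell. Thus $f=f_P+V_\pm\cdot\eta$ on $\{\pm z>0\}$. Because $T$ is increasing and $\eta$ is centered,
$$\frac d{dt}\sum_{J_\pm}r_j^2=-2\big\langle\mathbf 1\{\pm z>0\}\,T(f_P+V_\pm\cdot\eta)\,V_\pm\cdot\eta\big\rangle\le0 .$$
The bound on $r_j$ therefore cannot fail.

Jensen's inequality gives $\mathcal L(P)\le L\le(L_++L_*)/2$. By (7) and coercivity, $|\alpha|$ and $|\beta|$, and hence the sums $\sum_{J_\pm}a_j^2$, lie between positive constants independent of $c'$.

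As a function of $(P,V_+,V_-)$, the loss is minimized at $(P_*,0,0)$. Its Hessian lies between $cI$ and $CI$ when $P$ is bounded and $|V_\pm|\sqrt D\le1$. The squared norm of its gradient is $\dot b^2+|\gamma_t^{\mathcal C_+}|^2+|\gamma_t^{\mathcal C_-}|^2$. It follows that
$$-\dot L\ge\dot b^2+\sum_\pm\sum_{j\in J_\pm}a_j^2\,|\gamma_t^{\mathcal C_\pm}|^2\ge c\,(L-L_*).$$
The gradient thus decays exponentially, and its time integral is bounded independently of $c'$ and $D$. Finally,
$$\frac d{dt}\log|u_j|=\operatorname{sign}(a_j)\,\kappa_\pm(t)\,(1+O(\epsilon)).$$
Each $|u_j|$ therefore changes by at most a constant factor, so for small $c'$ the argument continues forever. Within a group, the ratios $|u_i|/|u_j|$ change by factors $1+O(\epsilon)$, and so do the ratios $A_i/A_j$. The velocities in (1) are integrable, so the parameters converge. The limit has $P=P_*$, $V_\pm=0$ and $\hat r_j=O(\epsilon)$. ∎
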